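# On the Limits of Pareto Optimization under Covering Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto optimization treats the violation of the constraints as a second objective. It is known to outperform the penalty function method on matroid and coverage problems. This work determines how far that advantage extends for positive linear objectives under arbitrary covering (upward closed) constraints. The violation degree may be any integer-valued function that does not depend on the weights. Instances are disjoint unions of constraints, forced variables and free variables, with violations added, and efficiency is worst-case expected running time.

We prove that some choice of violation degrees makes Pareto optimization exact in polynomial time on a class of constraints if and only if their polytopes have edges of bounded Hamming length. Some choice gives a constant approximation ratio if and only if the constraints contain no arbitrarily large star. The same two conditions characterize the penalty function method. For exact optimization, up to polynomial factors in the range of the violation and the bit length of the weights, Pareto optimization can at best halve the exponent of the running time. Exponent one is attainable exactly for matroids.

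## 1 Introduction

An evolutionary algorithm can fold the violation of its constraints into the objective, which is the *penalty function method*. It can also minimize the two quantities side by side, which is *Pareto optimization*. The second approach was proved helpful for spanning trees [Neumann and Wegener, 2006] and set cover [Friedrich *et al.*, 2010]. Qian, Yu and Zhou [2015] extended these advantages to minimum matroid optimization and minimum cost coverage. They also raised the question of how widely Pareto optimization applies.

Each of these analyses fixes a problem and a violation degree. But the violation degree is the user's choice, so the failure of one choice says little about the method. An answer to the question has to range over all constraints and all violation degrees.

This paper gives such an answer for covering constraints. It uses three parameters. The *edge length* $L$ is the largest Hamming length of an edge of the constraint's polytope. The *jump length* $J$ measures the longest step along the convex hull of a Pareto front. The *star number* $s$ is the largest number of elements that may be needed to replace a single one. Our main results are:

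- For every violation degree, the exponent of the number of variables in the time Pareto optimization needs to find an optimum is at least $\min\{L,J\}\ge L/2$. If the violation of an infeasible solution can always be lowered by one bit flip, this exponent is exactly $\min\{L,J\}$, and that of the penalty function method is exactly $L$ (Theorem 1). Exponents ignore polynomial factors in the range of the violation and the bit length of the weights.
- Pareto optimization attains exponent 1 with some violation degree if and only if the feasible solutions are the spanning sets of a matroid (Corollary 1). Thus, the matroid bound of Qian *et al.* extends to no other covering constraint.
- On a class of constraints, each method can be made exact in polynomial time if and only if $L$ is bounded (Theorem 2). Each can be made to reach a constant ratio if and only if $s$ is bounded (Theorem 3). Thus, for both goals, the two methods solve the same classes.
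- If Pareto optimization has exponent less than $c+1$, then local search or a greedy algorithm with $c$-bit moves is already exact (Proposition 1).

The lower bounds have three restrictions. First, instances may contain disjoint copies of a constraint, forced variables and free variables, and their violations are added. Matroid and integer-valued coverage problems are closed under these operations. Second, the violation degree may not depend on the weights. This restriction is necessary: with the weighted linear programming value as second objective, Pareto optimization 2-approximates vertex cover in polynomial time for polynomial weights [Pourhassan *et al.*, 2016], although $s$ is unbounded there. Third, as in [Qian *et al.*, 2015], we measure expected time. Our bad events have constant but possibly very small probability, so the bounds do not cover restarts.

The upper bounds use known ideas. Exact neighborhoods and polytope edges are classically related [Savage *et al.*, 1976]. Reichel and Skutella [2007] analyzed single-objective evolutionary algorithms on matroids, and Neumann [2007] analyzed a walk along the convex hull of a front. The main new tool is Lemma 3, which traps the entire population of Pareto optimization for an arbitrary violation degree.

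Section 2 fixes the model. Sections 3 and 4 treat exact and approximate optimization, Section 5 makes the comparison with greedy algorithms, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Constrained Optimization

We identify a bit string with the set of its 1-bits, and write $d$ for Hamming distance.

**Definition 1 (Covering Constraint).** *A covering constraint is a nonempty family $F\subseteq\{0,1\}^a$ that is closed under supersets and does not contain $\emptyset$. Its members are feasible. A violation degree of $F$ is any function $\varphi:\{0,1\}^a\to\{0,1,2,\dots\}$ that vanishes exactly on $F$. It is descending if every infeasible $x$ has a Hamming neighbor with smaller $\varphi$.*

The rank deficiency of a matroid is descending. So is $\max\{0,q-f(x)\}$ for an integer-valued monotone submodular $f$ and an attainable integer $q$. Every constraint has a descending violation degree, namely the *distance* $\min_{y\in F}d(x,y)$.

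**Definition 2 (Instance).** *Let $\Phi$ be a set of violation degrees. An instance of $\Phi$ has $n$ variables with positive integer weights $w_i\le w_{\max}$, partitioned into blocks. A block is a copy of some $\varphi\in\Phi$, a unit variable with violation $1-x_i$, or a free variable with violation $0$. The violation $v(x)$ is the sum over the blocks. The task is to minimize $w(x)=\sum_i w_ix_i$ subject to $v(x)=0$.*

We write $N=\max_x v(x)$ and assume $N\ge1$. We call $v(x)$ the *level* of $x$.

### 2.2 The Penalty Function Method

To *mutate* a solution is to flip each bit independently with probability $1/n$. Both algorithms below are those of [Qian *et al.*, 2015]. As there, the penalty coefficient is large enough to give the violation priority.

**Algorithm 1.** *Draw $x$ uniformly at random. In each iteration, mutate $x$ into $y$, and replace $x$ by $y$ if $(v(y),w(y))\le(v(x),w(x))$ lexicographically.*

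### 2.3 The Pareto Optimization Method

A solution $x$ *weakly dominates* $y$ if $w(x)\le w(y)$ and $v(x)\le v(y)$. It *dominates* $y$ if, in addition, one inequality is strict.

**Algorithm 2.** *Start with a population $P$ of one uniformly random solution. In each iteration, mutate a uniformly random member into $y$. Unless a member dominates $y$, delete all members weakly dominated by $y$ and insert $y$.*

There is at most one member per level, so $|P|\le N+1$.

### 2.4 Running Time Analysis Comparison

A solution is *$\rho$-approximate* if it is feasible and weighs at most $\rho\cdot OPT$. Running time is the number of iterations until a solution of the required quality is generated. *Polynomial time* means expected time polynomial in $n$, $N$ and $\log w_{\max}$.

The *exponent* $e_{PO}(\varphi)$ is the infimum of all $r$ such that Algorithm 2 finds an optimum of every instance of $\{\varphi\}$ in expected time $\mathrm{poly}(N,\log w_{\max})\cdot n^r$. The exponent $e_{PF}(\varphi)$ is defined likewise for Algorithm 1. For the rank deficiency of a matroid, Theorem 1 of [Qian *et al.*, 2015] gives the bound $O(Nn(\log n+\log w_{\max}+N))$, so $e_{PO}\le1$.

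We use multiplicative drift [Doerr *et al.*, 2012]. If a process $X_t$ on finitely many nonnegative integers decreases in conditional expectation by at least $\delta X_t$ per step, it reaches $0$ in expected time at most $(1+\ln X_0)/\delta$.

## 3 On Exact Optimization

For positive real weights $w$ and $\lambda>0$, let $\ell_\lambda(x)=w(x)+\lambda\varphi(x)$.

**Definition 3 (Edge Length and Jump Length).** *$L(F)$ is the largest Hamming distance between the ends of an edge of $\mathrm{conv}(F)$, or $1$ if $|F|=1$. $J(\varphi)$ is the largest $d(x,y)$ such that $\varphi(x)\ne\varphi(y)$ and, for some positive $w$ and $\lambda$, the only minimizers of $\ell_\lambda$ are $x$ and $y$.*

**Theorem 1.** *Let $\varphi$ be any violation degree of a covering constraint $F$, and let $L=L(F)$ and $J=J(\varphi)$. Then*

$$\lceil L/2\rceil\le\min\{L,J\}\le e_{PO}(\varphi)\le J\qquad\text{and}\qquad e_{PF}(\varphi)\ge L .$$

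*If $\varphi$ is descending, then $e_{PO}(\varphi)=\min\{L,J\}$ and $e_{PF}(\varphi)=L$. The lower bounds hold on instances with $N=O(1)$ and $w_{\max}=O(n)$.*

Pareto optimization can improve a feasible solution along edges, or it can climb the convex hull of the front from $\emptyset$. The proof shows that both routes can be blocked at once, and that nothing else then helps. We begin with the geometry and the upper bounds.

**Lemma 1.**

*(a) If $x$ minimizes $\ell_\lambda$ and another minimizer has smaller $\varphi$, then some minimizer with smaller $\varphi$ lies within distance $J$ of $x$.*

*(b) If $x\in F$ is heavier than the optimum by $g>0$, then some $y\in F$ within distance $L$ has $w(y)\le w(x)-g/a$.*

*(c) If $L\ge2$, then some positive weights have exactly two optimal solutions $A,B$, with $d(A,B)\ge L$.*

*(d) $L\le2J$.*

**Proof.** (a) The minimizers of $\ell_\lambda$ are the vertices of a face of $\mathrm{conv}\{(x,\varphi(x))\}$. Each edge of this face is exposed by a small perturbation of $(w,\lambda)$, which remains positive. So an edge of the face along which $\varphi$ changes has Hamming length at most $J$. A vertex that does not minimize $\varphi$ on the face has an edge along which $\varphi$ decreases.

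(b) For an optimum $x^*$, write $x^*-x=\sum_i\mu_i(y_i-x)$, where $\mu_i\ge0$ and the $y_i$ are the neighbors of $x$ in $\mathrm{conv}(F)$. All $y_i-x$ lie in one orthant. Hence $\sum_i\mu_i\le\sum_i\mu_i\,d(x,y_i)=d(x,x^*)\le a$. Since $g=\sum_i\mu_i(w(x)-w(y_i))$, some $y_i$ gains at least $g/a$.

(c) Let $X,Y$ be the ends of an edge of length $L$, and let the real weights $u$ have $X,Y$ as their only minimizers in $F$. Put $Z=\{i:u_i\le0\}$. If $i\in Z\setminus X$, then $X\cup\{i\}$ is also a minimizer, so it equals $Y$. This contradicts $L\ge2$. By symmetry, $Z\subseteq X\cap Y$.

Reset the weights in $Z$ to zero. The optimal solutions are now the $S\in F$ with $S\cup Z=X$ and those with $S\cup Z=Y$. Give $Z$ sufficiently small positive weights with distinct subset sums. The two types then have unique lightest members $A$ and $B$. Adjust the weight of one element of $X\triangle Y$ slightly so that $A$ and $B$ tie. They are now the only optima, and $A\triangle B\supseteq X\triangle Y$.

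(d) Assume $L\ge2$, and take $w,A,B$ from (c). Perturb $w$ within the hyperplane $w(A)=w(B)$ so that the only rational vectors orthogonal to $w$ are multiples of $A-B$. For small $\lambda$, the only minimizer of $\ell_\lambda$ is $\emptyset$. For large $\lambda$, the minimizers are $A$ and $B$. So some $\lambda$ has a unique minimizer $x$ just below it and at least two minimizers just above it.

At this $\lambda$ the face in (a) has at least three vertices, so $x$ has two neighbors $y_1,y_2$ in it. Since $x$ is the unique minimizer just below $\lambda$, both have smaller $\varphi$. Thus $d(x,y_i)\le J$. The vector

$$\frac{y_1-x}{\varphi(x)-\varphi(y_1)}-\frac{y_2-x}{\varphi(x)-\varphi(y_2)}$$

is rational and nonzero, and its inner product with $w$ is $\lambda-\lambda=0$. It is therefore a nonzero multiple of $A-B$. It has at most $2J$ nonzero entries, so $L\le2J$. □

**Lemma 2.** *Let $a,L,J\ge1$ bound the sizes, edge lengths and jump lengths of the blocks of an instance, and let $\Lambda=1+\ln(nw_{\max})$. Algorithm 2 finds an optimum in expected time $O(Nn\Lambda+N^2n^J)$. If all violation degrees are descending, Algorithm 1 needs $O(aNn^L\Lambda)$ and Algorithm 2 needs $O(aN^2n^L\Lambda)$.*

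**Proof.** A given mutation of between $1$ and $k$ bits has probability at least $1/(en^k)$. Single deletions from the lightest member give its weight multiplicative drift $1/(en(N+1))$. So Algorithm 2 finds $\emptyset$ in time $O(Nn\Lambda)$, as in [Qian *et al.*, 2015].

Call a solution *supported* if it minimizes $w+\lambda v$ for some $\lambda>0$. The empty solution is supported. A supported member can only be replaced by a solution with the same objective values, which is again supported.

Take the supported member of lowest level. If it is feasible, it is optimal. Otherwise, at the largest $\lambda$ for which it is a minimizer, another minimizer has lower level. Lemma 1(a), applied to one block, gives such a minimizer within distance $J$. It is generated in expected time $O(Nn^J)$, and at most $N$ such steps are needed.

With descending degrees, Algorithm 1 becomes feasible in time $O(Nn)$. Let $g=w(x)-OPT$. If the selected free variables weigh at least $g/2$, their deletions give drift at least $g/(2en)$. Otherwise one of the at most $N$ other blocks exceeds its optimum by at least $g/(2N)$. Lemma 1(b) then gives drift at least $g/(2eaNn^L)$.

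In Algorithm 2, the member of lowest level never worsens lexicographically, and it is selected with probability at least $1/(N+1)$. So the same argument applies with an extra factor $N+1$. □

The lower bounds rest on the following notion.

**Definition 4 (Trap).** *Let $\psi$ be a violation degree, let $w$ be positive rational weights, and put $\ell_\lambda=w+\lambda\psi$. Let $\mathcal S$ be a family containing $\emptyset$ and a feasible set. Put $G(\lambda)=\min_{x\in\mathcal S}\ell_\lambda(x)$, and let $\mathcal S_\lambda$ be the members of $\mathcal S$ attaining it. We call $\mathcal S$ a $c$-trap if*

$$\lambda>0,\quad x\in\mathcal S_\lambda,\quad y\notin\mathcal S,\quad d(x,y)\le c\quad\Longrightarrow\quad \ell_\lambda(y)>G(\lambda).$$

*Its ratio is $\alpha/opt$, where $\alpha$ is the least weight of a feasible member of $\mathcal S$ and $opt$ is the least weight of any feasible set.*

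**Lemma 3.** *Let $c\ge1$ and $\rho\ge1$, and let $\psi$ have a $c$-trap of ratio greater than $\rho$. For all large $n$ there is an instance of $\{\psi\}$, with $N=O(1)$ and $w_{\max}=O(n)$, on which Algorithm 2 needs expected time $\Omega(n^{c+1})$ to find a $\rho$-approximate solution.*

**Proof.** We use unit variables to turn the trap into a convex front that occupies every level. We then show that this front is stable, and that the algorithm builds it with constant probability.

*Step 1: the instance.* The function $G$ is concave and piecewise linear. Its slope falls from $\psi(\emptyset)>0$ to $0$, and its breakpoints are rational. For a small rational $\eta>0$, let $\lambda_2<\dots<\lambda_k$ be the numbers $\beta-\eta,\beta,\beta+\eta$, taken over all breakpoints $\beta$. A rational $\lambda_1\in(0,\lambda_2)$ is chosen below. For small enough $\eta$,

$$x\in\mathcal S_{\lambda_i},\quad y\notin\mathcal S,\quad d(x,y)\le c,\quad |i-j|\le1\quad\Longrightarrow\quad\ell_{\lambda_j}(y)>G(\lambda_j).\tag{1}$$

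If $\lambda_i$ is a breakpoint, this follows by continuity. Otherwise $\lambda_j$ lies on the same closed linear piece of $G$, so $x\in\mathcal S_{\lambda_j}$ and the definition applies.

Let $T=c\max\psi$. The *core* consists of $K$ copies of $\psi$ with weights $w$, and $T$ unit variables of weight $\lambda_i$ for each $i\ge2$. Choose $K$ so that

$$K\alpha+U>\rho\,(K\cdot opt+U)\quad\text{for all } 0\le U\le1+T\textstyle\sum_{i\ge2}\lambda_i .\tag{2}$$

Let $V$ be the violation of the empty core, and let the integer $\Delta$ exceed every violation of the core. Add $E=V\Delta$ *cheap* unit variables of weight $\lambda_1$. Choose $\lambda_1$ so that $E\lambda_1$ is less than $1$ and less than every positive difference between the weights of two subsets of the core. Add two *heavy* free variables $f_1,f_2$, each heavier than the core and the cheap variables together. From now on, $U$ is the total weight of all unit variables, so $OPT=K\cdot opt+U$.

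Call the $b=O(1)$ variables defined so far *essential*. Scale their weights to integer multiples of $n$, and add $n-b$ free variables of weight $1$. This padding weighs less than $n$, which has two consequences:

- Weak domination between solutions implies weak domination between their essential parts.
- A strictly lighter essential part with no larger level gives domination, whatever the padding.

Below we describe solutions by their essential parts and unscaled weights.

*Step 2: the front.* Call a solution *$i$-tight* if every copy of $\psi$ is set to a member of $\mathcal S_{\lambda_i}$, all unit variables lighter than $\lambda_i$ are selected, and no heavier unit variable and no heavy variable is selected. Call it *tight* if it is $i$-tight for some $i$. Every $i$-tight solution satisfies

$$w+\lambda_iv=m_i:=KG(\lambda_i)+\sum_{\text{unit }u}\min\{\lambda_i,w_u\}.$$

The levels of the $i$-tight solutions form an interval $I_i$ of integers, of length at least $T$. Indeed, changing one copy changes the level by at most $\max\psi\le T$, and the unit variables of weight $\lambda_i$ fill the gaps.

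Set all copies to a set that attains $G$ throughout $[\lambda_i,\lambda_{i+1}]$, and select the unit variables of weight at most $\lambda_i$. This solution is a lowest $i$-tight solution and a highest $(i+1)$-tight one. So the intervals meet end to end, from $I_1=[V,V+E]$ down to $0\in I_k$.

All tight solutions at level $h$ therefore have the same weight $\omega(h)$. The function $\omega$ decreases strictly, with $\omega(V+E)=0$. By (2), $\omega(0)=K\alpha+U>\rho\cdot OPT$. Call a population *trapped* if it consists of one tight solution at each level $0,\dots,V+E$.

*Step 3: the front is stable.* Let $y$ arise from an $i$-tight member of a trapped population by flipping at most $c$ essential bits. Its level differs from the parent's by at most $T$. If $v(y)>V+E$, then $y$ is nonempty and the empty member dominates it.

Otherwise $v(y)\in I_j$ for some $j$ with $|i-j|\le1$. By (1) and the definition of $G$, each copy contributes at least $G(\lambda_j)$ to $w(y)+\lambda_jv(y)$. Each unit variable $u$ contributes at least $\min\{\lambda_j,w_u\}$. Hence $w(y)+\lambda_jv(y)\ge m_j$, with equality only if $y$ is $j$-tight.

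So either $y$ is strictly heavier than the member at its level and is rejected, or $y$ is tight and can replace only that member. The population stays trapped, and $y$ is not $\rho$-approximate. An iteration flips more than $c$ essential bits with probability at most $(b/n)^{c+1}$.

*Step 4: the front is reached.* For $0\le h\le V$, fix a tight solution at level $h$ and let $q_h$ be its core part. Then $q_h$ has core violation $h$, the weights $w(q_h)$ decrease strictly, and $q_V=\emptyset$. Consider the following list of one-bit mutations, starting from the all-ones solution.

1. Delete the cheap variables one at a time. Let $u_j$ be the solution with $j$ of them deleted.
2. For $h=V,V-1,\dots,0$, perform *round $h$*. Starting from $u_{h\Delta}$, delete $f_1$, then the core variables outside $q_h$ one at a time, and then $f_2$. Call the result $p_h$.
3. For $h=1,\dots,V$, start from $p_h$ and put back its $h\Delta$ missing cheap variables one at a time.

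Call a listed solution *safe* as long as no other solution listed so far weakly dominates it. By Step 1, the population contains a member with this essential part while it is safe. We check that every parent is safe when it is used.

The $u_j$ are mutually incomparable. Round $h$ has levels in $[h\Delta,(h+1)\Delta)$, so earlier rounds lie at higher levels. They weakly dominate neither $u_{h\Delta}$ nor any solution of round $h$. Each solution of round $h$ is also lighter than all $u_j$ and than its predecessors in the round. This settles the first two stages.

A solution with core $q_h$ and no heavy variable is lighter than every solution with a heavy variable. By the choice of $\lambda_1$, it is also lighter than every solution with core $q_{h'}$, $h'<h$. Until $h$ has been processed in the third stage, the only heavy-free solutions with $h'>h$ are the $p_{h'}$, which lie at higher levels. The heavy-free solutions with the same $h$ are mutually incomparable. This settles the third stage.

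The complete list contains one tight solution at each level. These are the $q_h$ with all cheap variables, and the solutions with empty core and no heavy variable. Every other listed solution is strictly heavier than a tight one of no larger level. If it has a heavy variable, compare it with level $0$. Otherwise it has core $q_h$ with $h<V$ and lacks $j\ge1$ cheap variables; compare it with level $h+j$, where the core is lighter. Since $\omega$ decreases strictly, the tight solutions are safe at the end, and all others are dominated. The population is then trapped. No listed solution is $\rho$-approximate.

The initial essential part is all ones with probability $2^{-b}$. Iterations that flip no essential bit create no new essential part. Given that an iteration flips some essential bit, it performs the next listed mutation with probability at least $1/(eb(N+1))$. The list has constant length, so it is followed with probability $\Omega(1)$. Step 3 then gives expected time $\Omega(n^{c+1})$. □

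**Proof of Theorem 1.** Lemma 2 gives the upper bounds, and Lemma 1(d) gives $\lceil L/2\rceil\le\min\{L,J\}$. Both exponents are at least $1$, since a unit variable starts at $0$ with probability $1/2$ and must then be flipped.

Let $L\ge2$. Perturb the weights of Lemma 1(c) to positive rational weights $u$ for which $B$ is the unique optimum and $A$ is the unique second-best feasible set.

For Algorithm 1, take one copy of $\varphi$, scale $u$ to integer multiples of $n$, and pad with free variables of weight $1$. With probability $2^{-a}$ the copy starts at $A$. It can then change only by moving directly to $B$, which has probability at most $n^{-L}$ per iteration. Thus $e_{PF}\ge L$.

For Algorithm 2, we may assume $c=\min\{L,J\}-1\ge1$. Take $w,\lambda^*,x,y$ attaining $J$, with $\varphi(x)>\varphi(y)$. After a small perturbation, $w$ is rational. Write $\ell_\lambda=w+\lambda\varphi$ and $g(\lambda)=\min\ell_\lambda$. Choose $\gamma>0$ with $\ell_{\lambda^*}(p)\ge g(\lambda^*)+\gamma$ for all $p\notin\{x,y\}$. Scale $u$ to total weight $\varepsilon$, where $\varepsilon<\lambda^*$ and $\varepsilon(1+\max\varphi)<\gamma$.

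Join two copies of $\varphi$ into $\psi(p,z)=\varphi(p)+\varphi(z)$, with weight $w(p)+u(z)$. Define

$$\mathcal S=\{(p,z):\ \varphi(p)\ge\varphi(x)\ \text{ or }\ z=A\}.$$

Informally, the light copy may discover $B$, but cannot carry it across the jump from $x$ to $y$ in the other copy. Since $x$ minimizes $\ell_{\lambda^*}$, we have $\varphi(\emptyset)\ge\varphi(x)$, so $\mathcal S$ contains the empty set. Its feasible members have $z=A$, so its ratio exceeds $1$. We show that it is a $c$-trap.

For $\lambda<\lambda^*$, every minimizer $p$ of $\ell_\lambda$ has $\varphi(p)\ge\varphi(x)$. So $\mathcal S$ contains all global minimizers for the pair, and the trap condition holds.

For $\lambda\ge\lambda^*$, we have $G(\lambda)\le g(\lambda)+u(A)\le g(\lambda)+\varepsilon$. Suppose that $(p,z)\in\mathcal S_\lambda$, and that $(p',z')\notin\mathcal S$ is within distance $c$ and has value at most $G(\lambda)$. Then $u(z')+\lambda\varphi(z')\le u(A)$ and $z'\neq A$, which forces $z'=B$. Since $d(A,B)>c$, we get $z\ne A$, and hence $\varphi(p)\ge\varphi(x)\ge\varphi(y)+1$. Therefore

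$$\varepsilon\ \ge\ \ell_\lambda(p)-\ell_\lambda(y)\ \ge\ \big(\ell_{\lambda^*}(p)-g(\lambda^*)\big)+(\lambda-\lambda^*).$$

This gives $p=x$ and $\lambda\le\lambda^*+\varepsilon$. Now $p'\ne x$ because $(p',z')\notin\mathcal S$, and $p'\ne y$ because $d(x,y)>c$. Thus

$$\ell_\lambda(p')\ge g(\lambda^*)+\gamma>g(\lambda^*)+\varepsilon\max\varphi+\varepsilon\ge g(\lambda)+\varepsilon\ge G(\lambda),$$

a contradiction. Instances of $\{\psi\}$ are instances of $\{\varphi\}$, so Lemma 3 with $\rho=1$ gives $e_{PO}\ge c+1$. □

The factor two in Theorem 1 is attained for every even $L$. Let $F$ consist of the sets containing $A$ or $B$, where $A,B$ partition $2j$ elements equally. Let $\varphi=1$ on all infeasible sets. Then $L=2j$ and $J=j$, so $e_{PO}=j$.

**Corollary 1.** *A covering constraint $F$ has a violation degree with $e_{PO}<2$ if and only if $F$ is the family of spanning sets of a matroid. In that case exponent $1$ is attained.*

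**Proof.** Instances of a rank deficiency are matroid problems, so one direction is the bound quoted in Section 2.4.

Conversely, $e_{PO}<2$ implies $L\le2$. Give all elements weight $1$. If a minimal feasible set were not of minimum size, Lemma 1(b) would give a smaller feasible set within distance $2$. That would be a proper subset, which is impossible. So the minimal feasible sets have equal size and span a face of $\mathrm{conv}(F)$. Each edge of this face exchanges one element for another. A family of equal-size sets with this edge property is the family of bases of a matroid [Gelfand *et al.*, 1987]. □

A *formulation* of a class of constraints is a set $\Phi$ containing one violation degree for each of them.

**Theorem 2.** *For every class $\mathcal C$ of covering constraints, the following are equivalent:*

1. *For some formulation $\Phi$, Algorithm 2 finds optima of all instances of $\Phi$ in polynomial time.*
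2. *For some formulation $\Phi$, Algorithm 1 does so.*
3. *$\sup_{F\in\mathcal C}L(F)<\infty$.*

**Proof.** If (3) holds, use the distance as violation degree and apply Lemma 2 with $a,N\le n$. If (3) fails, Theorem 1 contradicts every polynomial bound, for both algorithms and every formulation. □

## 4 On Constant-Factor Approximation

Long edges need not prevent good approximations. The obstruction here is more specific.

**Definition 5 (Star Number).** *A star of $F$ is a triple $(C,z,M)$, with $C$, $\{z\}$ and $M\neq\emptyset$ pairwise disjoint, such that $C\cup\{z\}$ and $C\cup M$ are feasible, while $C\cup M'$ is infeasible for every $M'\subsetneq M$. The star number $s(F)$ is the largest $|M|$ in a star, or $1$ if there is no star.*

The name comes from the vertex covers of a star graph. The parameter is a covering analogue of extendibility for independence systems [Mestre, 2006].

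**Theorem 3.** *For every class $\mathcal C$ of covering constraints, the following are equivalent:*

1. *For some constant $\rho$ and formulation $\Phi$, Algorithm 2 finds $\rho$-approximate solutions of all instances of $\Phi$ in polynomial time.*
2. *For some constant $\rho$ and formulation $\Phi$, Algorithm 1 does so.*
3. *$\sup_{F\in\mathcal C}s(F)<\infty$.*

For the lower bound, consider a large star. If the elements of $M$ lower the violation too little, the algorithm keeps $z$ even when $M$ is cheap. Otherwise it can be led to buy all of $M$ even when $z$ is cheap. A similar two-sided tension appears in lower bounds for deferred-acceptance auctions [Dütting *et al.*, 2017], and the second case uses harmonic weights as in [Chvátal, 1979]. We first prove the upper bound.

**Lemma 4.** *If all blocks have descending violation degrees and star number at most $s$, Algorithm 1 finds a $4s^2$-approximate solution in expected time $O(Nn+n^{s+2}\Lambda)$. Algorithm 2 needs at most $N+1$ times this bound.*

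**Proof.** In a star of the whole instance, $C$ violates only the block of $z$, and $M$ lies in that block. So the instance has star number at most $s$.

We first prove an exchange bound. Let $C$ and $X$ be disjoint, and let $C\cup X$ be feasible with no element of $X$ removable. If $C\cup Y$ is feasible, then

$$|X|\le s|Y|.\tag{3}$$

Use induction on $|Y|$. If $Y=\emptyset$, then $X=\emptyset$. Otherwise take $z\in Y$, and a minimal $X'\subseteq X\setminus\{z\}$ such that $C\cup\{z\}\cup X'$ is feasible. By induction, $|X'|\le s(|Y|-1)$. If $z\in C\cup X$, then $|X\setminus X'|\le1$. Otherwise $X\setminus X'$ is empty or $(C\cup X',z,X\setminus X')$ is a star. This proves (3).

Now let $x$ be feasible and $y$ optimal, with $w(x)>4s^2w(y)$. Put $X_\theta=\{i\in x:w_i>2s\theta\}$ and $Y_\theta=\{i\in y:w_i>\theta\}$. Then

$$\int_0^\infty\big(|X_\theta|-s|Y_\theta|\big)\,d\theta=\frac{w(x)}{2s}-s\,w(y)>\frac{w(x)}{4s}.$$

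The integrand is at most $n$, so it is positive at some $\theta\ge w(x)/(4sn)$. Apply (3) with $C=(x\setminus X_\theta)\cup(y\setminus Y_\theta)$. It shows that $(x\setminus\{i\})\cup(y\setminus Y_\theta)$ is feasible for some $i\in X_\theta$.

Take a minimal $M\subseteq y\setminus Y_\theta$ such that $(x\setminus\{i\})\cup M$ is feasible. Either $M$ is empty or $(x\setminus\{i\},i,M)$ is a star, so $|M|\le s$. This move flips at most $s+1$ bits and gains more than $s\theta\ge w(x)/(4n)$. So $O(n\Lambda)$ such moves suffice. Reaching feasibility and passing to Algorithm 2 work as in Lemma 2. □

**Lemma 5.** *For all integers $c,\rho\ge1$ there is a $t$ such that, whenever $s(F)\ge t$, every violation degree of $F$ has, for suitable weights, a $c$-trap of ratio greater than $\rho$.*

**Proof.** Put $\kappa=4\rho$ and $W=2\kappa(c^2+1)+c+1$. Choose $k$ with $H_k=\sum_{j\le k}1/j>\rho(W+1)$, and $\delta>0$ with $(1+2\delta)^{k^2}\le1+1/(2\kappa k)$. The number $t$ will depend only on $k$ and $\delta$.

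Let $(C,z,M_0)$ be a star with $|M_0|\ge t$. Call the elements not in $C\cup M_0\cup\{z\}$ *outside*. For $M\subseteq M_0$, define

$$\mu(M)=\min\{\varphi(x):x\subseteq C\cup(M_0\setminus M)\}.$$

This function is nondecreasing and vanishes only at $\emptyset$. Call $M$ *flat* if $m=|M|>c$ and

$$\mu(M\setminus D)\ge\Big(1-\frac1{\kappa m}\Big)\mu(M)\quad\text{for all }D\subseteq M\text{ with }|D|\le c .$$

*Case 1: some $M$ is flat.* Give $z$ weight $1$, each element of $M$ weight $2/(\kappa m)$, and each outside element weight $2$. Give $C'=C\cup(M_0\setminus M)$ positive rational weights of total $\varepsilon<1/(\kappa m)$. Let $\mathcal S$ consist of all subsets of $C'\cup\{z\}$.

Feasible members of $\mathcal S$ contain $z$, while $C\cup M_0$ weighs less than $3/\kappa$. So the ratio exceeds $\rho$. With $\tau=\min\{1,\lambda\mu(M)\}$, we have $G(\lambda)\le\tau+\varepsilon$.

Let $y\notin\mathcal S$ be within distance $c$ of a member of $\mathcal S$. If $y$ has an outside element, then $\ell_\lambda(y)\ge2>G(\lambda)$. Otherwise $D=y\cap M$ has between $1$ and $c$ elements. If $z\in y$, then $\ell_\lambda(y)\ge1+2/(\kappa m)>G(\lambda)$. If $z\notin y$, then $\varphi(y)\ge\mu(M\setminus D)$, and so

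$$\ell_\lambda(y)\ge\frac2{\kappa m}+\Big(1-\frac1{\kappa m}\Big)\tau\ge\tau+\frac1{\kappa m}>G(\lambda).$$

Thus $\mathcal S$ is a $c$-trap.

*Case 2: no set is flat.* We first pass to a subset on which $\mu$ is nearly symmetric. Order $M_0$. For nonempty $M\subseteq M_0$, let $r_i(M)\in[0,1]$ be the factor by which $\mu(M)$ is multiplied when the $i$-th element of $M$ is deleted. Color each $M$ of size at most $k$ by the vector $(\lfloor r_i(M)/\delta\rfloor)_i$. The number of colors depends only on $k$ and $\delta$. By Ramsey's theorem [Ramsey, 1930], applied to each size in turn, for large $t$ there is a $k$-set $Q\subseteq M_0$ in which subsets of equal size have equal color.

We claim that every $M\subseteq Q$, with $m=|M|$, satisfies one of the following:

- (i) $\mu(M\setminus D)\le\mu(M)/2$ for some $D\subseteq M$ with $|D|\le c+1$.
- (ii) $m>c$, and $\mu(M\setminus D)\le(1-\frac1{2\kappa m})\mu(M)$ for every $D\subseteq M$ with $|D|=c$.

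Suppose (i) fails. Then $m\ge c+2$, and $r_i(M')>1/2$ for every $(m-c)$-subset $M'$ of $M$ and every $i$. Let $M''$ arise from $M'$ by replacing its $i$-th element with an unused element adjacent to it in the order of $M$. Deleting the $i$-th element from $M'$ or from $M''$ leaves the same set. Hence

$$\mu(M'')/\mu(M')=r_i(M')/r_i(M'')\le1+2\delta .$$

Any two $(m-c)$-subsets of $M$ are linked by at most $k^2$ such replacements. So their $\mu$-values differ by a factor of at most $1+1/(2\kappa m)$. Since $M$ is not flat and $\mu$ is monotone, one of these values is below $(1-\frac1{\kappa m})\mu(M)$. This gives (ii).

Give the elements of $Q$ the weights $1,1/2,\dots,1/k$. Give $C\cup(M_0\setminus Q)$ positive rational weights of total at most $1/k$. Give $z$ and each outside element weight $W$. Let $\mathcal S$ consist of all subsets of $C\cup M_0$. Its feasible members weigh at least $H_k$, and $C\cup\{z\}$ weighs at most $W+1$. So the ratio exceeds $\rho$.

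Take $x\in\mathcal S_\lambda$ and $M=Q\setminus x$, so that $\varphi(x)\ge\mu(M)$. For $D\subseteq M$, a set attaining $\mu(M\setminus D)$ belongs to $\mathcal S$ and weighs at most $w(x)+w(D)+1/k$. The minimality of $x$ gives

$$\lambda\big(\varphi(x)-\mu(M\setminus D)\big)\le w(D)+1/k .$$

Under (i), this yields $\lambda\varphi(x)\le2(c+2)$. Under (ii), let $D$ be the $c$ lightest elements of $M$. Each weighs at most $1/(m-c+1)\le c/m$, so the right side is at most $(c^2+1)/m$. In both cases, $\lambda\varphi(x)\le2\kappa(c^2+1)$.

A set $y\notin\mathcal S$ within distance $c$ of $x$ gains an element of weight $W$, and loses at most $c$ elements of weight at most $1$ each. Therefore $\ell_\lambda(y)\ge w(x)+W-c>\ell_\lambda(x)$, and $\mathcal S$ is a $c$-trap. □

**Proof of Theorem 3.** If (3) holds, apply Lemma 4 with the distance as violation degree.

Suppose (3) fails, and fix a formulation and an integer $\rho$. For every $c$, Lemmas 5 and 3 give instances on which Algorithm 2 needs time $\Omega(n^{c+1})$. So (1) fails.

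For Algorithm 1, take a star $(C,z,M)$ in a block of size $a$. Give each element of $C$ weight $1$, each element of $M$ weight $a$, the element $z$ weight $w_z=\rho a^2+1$, and every other element weight $w_z+a$. Multiply these weights by $n$, and pad with free variables of weight $1$. With probability $2^{-a}$ the block starts at $C\cup\{z\}$. Any feasible set that is no heavier either lies in $C\cup\{z\}$ and contains $z$, or contains all of $M$. Sets of the first kind are not $\rho$-approximate. Moving to the second kind takes expected time at least $n^{|M|}$. Since $|M|$ is unbounded, (2) fails. □

Theorems 2 and 3 divide all classes of covering constraints into three groups.

| Class | Best outcome of either method in polynomial time | Examples |
|---|---|---|
| $L$ bounded | optimum | spanning sets of matroids |
| $L$ unbounded, $s$ bounded | a constant ratio, but not the optimum | edge covers |
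| $s$ unbounded | no constant ratio | edge sets connecting two terminals; edge sets containing a perfect matching; vertex covers |

For edge covers, the two perfect matchings of an even cycle form a long edge, and $s\le2$ because an edge covers two vertices. Large stars in the last row come from an edge parallel to a long path, an even cycle, and a star graph, respectively. Minimum cost coverage lies in the last row. This agrees with the exponential separation of [Qian *et al.*, 2015], which concerns a logarithmic ratio.

## 5 Pareto Optimization vs. Greedy Algorithm

Qian *et al.* [2015] gave a set cover instance that Pareto optimization solves and the greedy algorithm does not. The penalty function method also solves that instance. Theorem 1 shows that, for exact optimization in our model, one of the two simpler approaches always accounts for the success of Pareto optimization.

The *$c$-flip local search* starts from a feasible solution and moves to a lighter feasible solution within distance $c$ as long as one exists. The *$c$-flip greedy algorithm* starts from $\emptyset$. While $x$ is infeasible, it moves to a $y$ with $d(x,y)\le c$ and $v(y)<v(x)$ that minimizes $(w(y)-w(x))/(v(x)-v(y))$. For $c=1$, this is the usual greedy algorithm for matroids and set cover.

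**Proposition 1.** *If $c$ is an integer and $e_{PO}(\varphi)<c+1$, then $c$-flip local search finds an optimum of every instance of $\{\varphi\}$, or the $c$-flip greedy algorithm does.*

**Proof.** By Theorem 1, $L\le c$ or $J\le c$. If $L\le c$, Lemma 1(b) shows that every local optimum is optimal.

Let $J\le c$. Suppose the current solution $x$ is supported and infeasible, and let $\lambda$ be the largest value at which it minimizes $w+\lambda v$. Every $y$ of lower level has ratio at least $\lambda$, with equality exactly when $y$ is also a minimizer. By Lemma 1(a), such a minimizer lies within distance $c$. So the greedy algorithm visits only supported solutions, and the feasible solution at which it stops is optimal. □

## 6 Conclusion

For covering constraints with additive, weight-independent violation degrees, we have characterized the classes that Pareto optimization can solve exactly, or within a constant ratio, in polynomial expected time. They are the classes on which the penalty function method can do the same. In exact optimization, the second objective can at most halve the exponent, and it gives exponent one only on matroids.

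Two questions remain open. One is whether the lower bounds can be made to hold with high probability, so that they also cover restarts. The other is how slowly the approximation ratio can grow, under the best violation degree, when the star number is unbounded.
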